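# Two-Layer Regression with an Arbitrary First Layer: Global Convergence and a $\sqrt{nd}$ Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU and softmax units are basic components of large language models. Deng, Song and Xie combined them in a two-layer regression problem with $d$ inputs, $n$ hidden neurons and $m$ outputs, and analyzed a regularized version of it. We ask how many outputs make the unregularized problem tractable when the target is produced by the network, the second layer is random, and the first layer is *arbitrary*. With unlimited computation, $O(d\log n)$ outputs suffice.

We give a polynomial-time algorithm that converges to the global optimum from $\widetilde O(\sqrt{nd})$ outputs, for every first layer. It needs no fixed ReLU state, good initial point, regularizer or condition number bound. We then show that $\sqrt{nd}$ is optimal up to logarithmic factors among statistical query algorithms, a class that contains ours, even without noise. In that model, compressed sensing with a one-layer generative prior therefore has a statistical-computational gap of order $\sqrt{n/d}$.

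## 1 Introduction

**Large Language Models (LLMs).** A language model passes a hidden vector through wide nonlinear layers and reports a probability vector. Running this computation backwards is the basis of model inversion [MZC+24]. The same problem arises in imaging, where a signal generated by a network must be recovered from a few measurements [BJPD17]. In both cases the weights come from training, so one wants guarantees that assume nothing about their distribution.

**Non-linear Units.** Two units appear in this paper.

**Definition 1** (Softmax and ReLU). For a vector $z$, let $\mathrm{Softmax}(z)_i:=e^{z_i}/\sum_j e^{z_j}$ and $\phi(z)_i:=\max\{z_i,0\}$.

**Attention-motivated regression.** Building on softmax regression [DLS23], Deng, Song and Xie posed the following problem.

**Definition 2** (Two-layer regression [DSX23]). Given $A_1\in\mathbb R^{n\times d}$, $A_2\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, minimize over $\|x\|_2\le R$ the loss
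$$L(x):=\tfrac12\|\mathrm{Softmax}(A_2\phi(A_1x))-b\|_2^2 .$$

Their two theorems concern $L$ plus a large regularizer. The first assumes a fixed ReLU state and an initial point very near the optimum. The second assumes a uniformly well-conditioned Jacobian.

For the unregularized problem, take $A_2$ to be Gaussian and $b$ to be an output of the network. Exhaustive search then succeeds for every $A_1$ with $m=O(d\log n)$ [BJPD17]. Efficient algorithms match this bound when $A_1$ behaves like a Gaussian matrix without biases [HV18, HHHV21, DRZ20, Coc22]. Allowing biases and non-Gaussian weights is raised as an open direction in [Coc22]. For arbitrary $A_1$, the only efficient high-accuracy method we know of takes $m>n$, solves for the hidden layer, and then solves a linear program [LJDD19].

*How many outputs does an efficient algorithm need when the first layer is arbitrary?*

Our contributions are as follows.

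- We give a polynomial-time algorithm that reaches accuracy $\epsilon$ for every $A_1$ with $m=\sqrt{nd}\cdot\mathrm{polylog}(nR/\epsilon)$ (Theorem 8).
- We construct a first layer on which every statistical query algorithm with sample parameter $\sqrt{nd}/\mathrm{polylog}(n)$ needs superpolynomially many queries (Theorem 10).
- We show that the obstruction comes from the dense second layer. A suitable sparse one, drawn without knowledge of $A_1$, needs only $O(d\log^3n)$ outputs (Proposition 11).

**Roadmap.** Section 2 fixes notation and Section 3 describes the model. Section 4 presents the algorithm and Section 5 the lower bound. Section 6 discusses related work and Section 7 concludes. Full proofs are in the appendix.

## 2 Preliminary

Throughout, $n\ge d$, $[n]:=\{1,\dots,n\}$, and $C,c$ denote positive absolute constants. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the standard basis vectors. For $I\subseteq[n]$, $v_I$ is the restriction of $v$ to $I$ and $\mathbf 1_I$ is the indicator vector of $I$. We set
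$$V_I:=\{(A_1x)_I:x\in\mathbb R^d\},\qquad \Lambda:=\sqrt{3nd}.$$
Vectors in $\mathbb R^I$ are padded with zeros when needed. Running times count arithmetic operations on real numbers.

## 3 Model Overview

### 3.1 Our Model

The algorithm allows neuron $i$ to use any explicitly given nondecreasing, $1$-Lipschitz, piecewise linear activation $f_i$ with $f_i(0)=0$. We write $f(u):=(f_i(u_i))_i$, so Definition 2 is the case $f=\phi$. A bias $t_i$ is covered by $f_i(u)=\phi(u+t_i)-\phi(t_i)$, after subtracting a known vector from the logits.

**Assumption 3** (Bounded parameters). The matrix $A_1$ and the unknown input $x^*$ are arbitrary subject to $\|A_1\|\le R$ and $\|x^*\|_2\le R$, where $R>4$. We write $u^*:=A_1x^*$ and $h^*:=f(u^*)$.

**Assumption 4** (Random second layer). The entries of $A_2$ are i.i.d. and independent of $(A_1,x^*)$. They have known variance $\nu^2>0$ and centered fourth moment at most $15\nu^4$.

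**Assumption 5** (Target). We have $b=\mathrm{Softmax}(A_2h^*+\xi)$. The noise $\xi$ is independent of everything else and has i.i.d. entries of variance at most $\eta^2\nu^2$.

Gaussian, uniform and sign matrices satisfy Assumption 4. When $\eta=0$, the minimum of $L$ is $0$. Since $x^*$ need not be identifiable, we measure error in the hidden layer. The vector $x^*$ may itself be the output of arbitrary earlier layers.

### 3.2 From Probabilities to Linear Queries

Let $s_j$ be the difference of rows $2j-1$ and $2j$ of $A_2$, divided by $\sqrt2\nu$. Then
$$y_j:=\frac{\log(b_{2j-1}/b_{2j})}{\sqrt2\,\nu}=\langle s_j,h^*\rangle+\xi'_j ,$$
where $\xi_j'$ has mean zero and variance at most $\eta^2$. The *samples* $(s_j,y_j)$ are i.i.d., and for any $v,g\in\mathbb R^n$,
$$\langle v,h^*\rangle=\langle v,g\rangle+\mathbb E\big[\langle s,v\rangle(y-\langle s,g\rangle)\big].\tag{1}$$
The variance on the right shrinks as $g$ approaches $h^*$. The algorithm uses the samples only through (1).

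**Definition 6** (Batch). A batch is a list of at most $n$ query vectors. It is answered with *accuracy* $\sigma$ if each query $v$ receives a number within $\sigma\|v\|_2$ of $\langle v,h^*\rangle$.

## 4 Convergence to the Global Optimum

### 4.1 One Round

The difficulty is that $u^*$ may be far larger than $h^*$, because inactive neurons can be negative at many different scales. We remove these scales one at a time.

We maintain a set $I$ of undecided neurons and an $\ell_1$ ball in $V_I$ that contains $u_I^*$. A round solves a convex program over this ball. Its solution $\hat u$ splits the neurons in two. If $f_i$ is nearly flat around $\hat u_i$, we predict $h_i^*$ and discard the neuron. If $f_i$ is steep there, the program pulls $\hat u_i$ towards $u_i^*$ more strongly than the query error can push it away.

**Lemma 7** (Informal version of Lemma 18). *One batch of accuracy $\sigma$ halves the radius of the ball on the remaining neurons. It also predicts the discarded ones with total $\ell_1$ error $O(\sigma\sqrt{nd})$.*

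### 4.2 Convergence Analysis

Suppose $\|g-h^*\|_2\le\rho$ and $\eta=0$, and ignore logarithms. By (1), batches can be answered with accuracy $\sigma\approx\rho/\sqrt m$. Logarithmically many rounds give an estimate with $\ell_1$ error $\sigma\sqrt{nd}$, and clipping brings its $\ell_\infty$ error down to $2\sigma$. Its squared $\ell_2$ error is therefore about $\rho^2\sqrt{nd}/m$. This is a contraction once $m\gtrsim\sqrt{nd}$.

**Theorem 8** (Global convergence, informal version of Theorem 20). *Suppose Assumptions 3–5 hold with $\eta=0$, and*
$$m\ge C\sqrt{nd}\,\log^4\frac{nR}{\epsilon\delta}.$$
*With probability at least $1-\delta$, an algorithm running in time $\mathrm{poly}(n,m,\log(R/\epsilon))$ finds $\hat x$ with $\|\hat x\|_2\le R$ and*
$$\|\phi(A_1\hat x)-\phi(A_1x^*)\|_2\le\epsilon,\qquad L(\hat x)\le\tfrac12\|A_2\|^2\epsilon^2 .$$

**Algorithm 1.** Each batch is answered with accuracy $\sigma$ from fresh samples, using (1) with the current $g$.

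1. Set $T\leftarrow\lceil4\log_2(nR/\epsilon)\rceil$, $g\leftarrow0$ and $\rho\leftarrow R^2$.
2. While $\rho>\epsilon$, run a *phase*:
   1. Set $\sigma\leftarrow\rho/\sqrt{500T\Lambda}$, $I\leftarrow[n]$, $\bar u\leftarrow0$ and $M\leftarrow\sqrt nR^2$.
   2. While $M>\sigma$ and $I\neq\emptyset$, run a *round*:
      - Compute $w$ and $\Pi$ for $V_I$ by Lemma 15. Put $r_i:=\sqrt{w_i}$, $\beta_i:=Mr_i/(8\Lambda)$ and $\kappa_i:=24\sigma r_i$.
      - Query $\Pi e_i$ for $i\in I$, and call the answers $Y_i$.
      - With $\tilde f_i$ as in Definition 16, let
        $$\Psi(u):=\sum_{i\in I}\frac1{r_i}\Big(\int_0^{u_i}\tilde f_i(t)\,\mathrm dt-Y_iu_i\Big).$$
        Find $\hat u$ minimizing $\Psi$ over $\{u\in V_I:\|u-\bar u\|_1\le M\}$, to additive error $\sigma^2/(8\sqrt n)$.
      - For each $i\in I$ that is flat at $\hat u_i$, set $\hat h_i\leftarrow\tilde f_i(\hat u_i)$ and remove $i$ from $I$.
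      - Set $\bar u\leftarrow\hat u_I$ and $M\leftarrow M/2$.
   3. Set $\hat h_i\leftarrow f_i(\bar u_i)$ for the remaining $i\in I$.
   4. Query $e_1,\dots,e_n$, with answers $Z_i$. Project each $\hat h_i$ onto $[Z_i-\sigma,Z_i+\sigma]$.
   5. Set $g\leftarrow\hat h$ and $\rho\leftarrow\rho/2$.
3. Return $g$.

## 5 Optimality of the Number of Outputs

### 5.1 Preliminary

In this section $f=\phi$ and there is no noise. For a Gaussian second layer, a sample has the law $P_{h^*}$ of $(s,\langle s,h^*\rangle)$ with $s\sim\mathcal N(0,\mathbf I_n)$.

**Definition 9** (Statistical queries [Kea98, FGR+17]). A query is a measurable function $q:\mathbb R^{n+1}\to[0,1]$. If $q$ has mean $\mu$ under $P_{h^*}$, the oracle $\mathrm{VSTAT}(m)$ may return any number within $\max\{1/m,\sqrt{\mu(1-\mu)/m}\}$ of $\mu$.

This is the accuracy that $m$ samples provide. A statistical query (SQ) algorithm knows $A_1$, chooses its queries adaptively, and may use unlimited computation between them.

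### 5.2 Hardness Analysis

**Theorem 10** (Informal version of Theorem 27). *Let $\lambda\ge\log n$ and $\lambda^{31}\le d\le n$. There is a first layer $A_1$, with $R=n$, for which any SQ algorithm that recovers $h^*$ to relative error $1/2$ needs more than $e^{\lambda}$ queries to $\mathrm{VSTAT}(\sqrt{nd}/\lambda^{31})$.*

Algorithm 1 is itself an SQ algorithm (Theorem 20, Part 4). Taking $\lambda\approx\log^2n$ therefore determines the threshold for polynomially many queries as $\widetilde\Theta(\sqrt{nd})$. Taking $\lambda=n^c$ gives an exponential lower bound slightly below the threshold.

The hard layer is Gaussian with a negative bias, so that about a fraction $p$ of its neurons fire. Heuristically, sparse recovery needs $pn$ samples, while correlating with the columns of $A_1$ needs $d/p$. We choose $p$ to balance the two.

The proof shows that the mean of every query is nearly constant in $x^*$. We bound its gradient using one property of the active set: it rarely captures much of any fixed vector.

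### 5.3 Sparse Second Layers

**Proposition 11** (Informal version of Proposition 28). *There is a distribution on second layers with $O(d\log^3n)$ rows, not depending on $A_1$, for which linear programming recovers every $h^*$ exactly with high probability.*

For efficient SQ recovery, Gaussian measurements thus cost a polynomial factor more than these structured ones.

## 6 Related Work

**LLM-inspired regression.** Regularized exponential and softmax regression were analyzed through approximate Newton methods in [LSZ23, DLS23], and [DSX23] added the ReLU layer. Those works allow a general target and change the objective. We keep the objective, and assume a target generated by the network together with a random second layer.

**Generative priors.** Bora, Jalal, Price and Dimakis [BJPD17] proved the information-theoretic bound. Hand and Voroninski [HV18] began the study of random generators, which continued in [HHHV21, DRZ20, Coc22]. Shah and Hegde [SH18] handle general generators given a projection oracle. Aubin et al. [ALB+20] find a hard phase for message passing when all dimensions are proportional. With worst-case weights in several layers, inversion is NP-hard [LJDD19].

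**Monotone regression and rescaling.** Our program $\Psi$ modifies the matching loss of [AHW95], which also underlies GLMtron [KKKS11]. Its usual analysis depends polynomially on $R/\epsilon$. Discarding confidently predicted points and rescaling the rest comes from work on noisy halfspaces [BFKV98, DKT21]. Lemma 15 is a regularized form of the Cohen–Peng iteration for Lewis weights [CP15], and controlling noise by projecting it in these weights goes back to Talagrand [Tal90]. Iterating a denoiser follows [MMB16], and using fresh measurements at each step follows [Gro11].

**Statistical query lower bounds.** The closest result concerns $p$-biased Gaussian halfspaces with label noise. There, [DDK+23] prove an SQ lower bound of order $\sqrt d/p^2$ against an upper bound of order $d/p^2$. We borrow their use of bias. Bounding high moments of a query's mean, rather than only pairwise correlations, appears in [DKRS23]. Our hidden direction ranges over a low-dimensional nonlinear set, which calls for the gradient argument of Lemma 25.

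## 7 Conclusion

With a dense random second layer, two-layer regression can be solved globally for every first layer from $\widetilde O(\sqrt{nd})$ outputs. Efficient SQ algorithms cannot do substantially better.

Three limitations remain. Our bound on $m$ depends polylogarithmically on $R/\epsilon$. It holds for each fixed $x^*$, rather than for all inputs at once. Finally, the lower bound is unconditional but restricted to the SQ model, and a reduction from a standard hardness assumption is open.

# Appendix

**Roadmap.** Section A collects standard facts. Section B analyzes one round, and Section C proves convergence. Section D constructs the hard instance, and Section E proves the lower bound. Section F treats sparse second layers.

## A Preliminary

**Fact 12** (Median of means). The mean of a random variable with variance at most $a^2$ can be estimated to within $\sigma\le a$, with probability $1-\delta$, from $O(a^2\sigma^{-2}\log(2/\delta))$ independent copies.

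**Fact 13** (Ellipsoid method [GLS88]). Let $X$ be a convex set with a separation oracle. Suppose it lies in a known ball of radius $a_2$ and contains a ball of radius $a_1$. A point of $X$ can be found in time polynomial in the dimension and $\log(a_2/a_1)$. A convex function with value and gradient oracles, varying by at most $H$ on $X$, can be minimized over $X$ to error $\zeta$ in time polynomial also in $\log(H/\zeta)$.

**Fact 14** (Gaussian facts [DS01, Pis86, Jan97]). In Parts 2 and 3, norms are with respect to a standard Gaussian measure, and $r\ge2$.

- Part 1. A $k\times k$ standard Gaussian matrix has norm at most $2\sqrt k+t$ with probability at least $1-e^{-t^2/2}$.
- Part 2. Every Lipschitz $F$ satisfies $\|F-\mathbb EF\|_{L^r}\le C\sqrt r\,\big\|\|\nabla F\|_2\big\|_{L^r}$.
- Part 3. Every polynomial $D$ of degree at most $2t$ satisfies $\|D\|_{L^r}\le r^t\|D\|_{L^2}$.
- Part 4. Let $H_t$ be the orthonormal Hermite polynomials. Standard Gaussians $X,X'$ with correlation $\theta$ satisfy $\mathbb E[H_t(X)H_{t'}(X')]=\theta^t\,\mathbf 1[t=t']$. For $|\theta|<1$, their joint law has density $\sum_t\theta^tH_t(x)H_t(x')$ relative to the product law.

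## B One Round

### B.1 Weights

**Lemma 15.** *Let $I\subseteq[n]$, and let $V\subseteq\mathbb R^I$ be a subspace of dimension at most $d$. In polynomial time one can compute $w\in\mathbb R^I$ such that, with $\Pi$ the orthogonal projector onto $\mathrm{diag}(w)^{-1/2}V$,*
$$w_i\ge\Pi_{ii}+\frac dn,\qquad\sum_{i\in I}w_i\le3d .$$
*In particular, $\sum_{i\in I}\sqrt{w_i}\le\Lambda$.*

*Proof.* For positive $w$, let $\Pi(w)$ be the corresponding projector. Then
$$w_i\Pi(w)_{ii}=\max\Big\{v_i^2:\ v\in V,\ \sum_jv_j^2/w_j\le1\Big\}.$$
The right side is nondecreasing in $w$ and homogeneous of degree one. Hence the map
$$\Gamma(w)_i:=\big(w_i\Pi(w)_{ii}+w_id/n\big)^{1/2}$$
is nondecreasing and homogeneous of degree $1/2$. It therefore contracts the metric $\max_i|\log(w_i/w_i')|$ by a factor $1/2$.

The all-ones vector is within distance $\log(2n)$ of its image. After $O(\log\log(4n))$ iterations we thus obtain $w$ with
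$$\frac{\Pi(w)_{ii}+d/n}{w_i}=\frac{\Gamma(w)_i^2}{w_i^2}\in\Big[\frac1{1.2},\,1.2\Big].$$
Output $1.2w$, which has the same projector. Its sum is at most $1.44(\mathrm{tr}\,\Pi+d)\le3d$. The last claim is Cauchy–Schwarz. ∎

### B.2 The Modified Activation

**Definition 16.** Given $\beta_i,\kappa_i>0$, let
$$\tilde f_i(u):=\tfrac12\min\{f_i(u+\beta_i),\,f_i(u)+\kappa_i\}+\tfrac12\max\{f_i(u-\beta_i),\,f_i(u)-\kappa_i\}.$$
Neuron $i$ is *steep* at $u$ if $f_i(u+\beta_i)-f_i(u-\beta_i)\ge\kappa_i$, and *flat* at $u$ otherwise.

**Lemma 17.** *The following hold.*

- *Part 1. $\tilde f_i$ is nondecreasing and $1$-Lipschitz, and $|\tilde f_i-f_i|\le\kappa_i/2$.*
- *Part 2. Both $\tilde f_i(u)-f_i(u-\beta_i)$ and $f_i(u+\beta_i)-\tilde f_i(u)$ are nonnegative. Both are at least $\kappa_i/2$ if $i$ is steep at $u$.*

*Proof.* Minima, maxima and averages preserve monotonicity and the Lipschitz constant. Put
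$$a:=\min\{f_i(u+\beta_i)-f_i(u),\kappa_i\},\qquad a':=\min\{f_i(u)-f_i(u-\beta_i),\kappa_i\}.$$
Then $\tilde f_i(u)=f_i(u)+(a-a')/2$ with $a,a'\in[0,\kappa_i]$, which gives Part 1. Both differences in Part 2 are at least $(a+a')/2$, and steepness implies $a+a'\ge\kappa_i$. ∎

### B.3 Progress in One Round

**Lemma 18.** *Consider a round of Algorithm 1. Suppose that*

- *$\bar u\in V_I$ and $\|\bar u-u_I^*\|_1\le M$, with $M>\sigma$;*
- *the batch is answered with accuracy $\sigma$.*

*Let $I'$ be the set of $i\in I$ that are steep at $\hat u_i$. Then*

- *Part 1. $\sum_{i\in I'}|\hat u_i-u_i^*|\le M/2$.*
- *Part 2. $\sum_{i\in I\setminus I'}|\tilde f_i(\hat u_i)-h_i^*|\le60\sigma\Lambda$.*

*Proof.* Let $v:=\hat u-u_I^*\in V_I$, so that $\|v\|_1\le2M$.

**Optimality.** By Lemma 17, $\Psi$ is convex. Its gradient is $\sqrt n$-Lipschitz because $r_i\ge n^{-1/2}$. The point $\hat u-\theta v$ is feasible for $\theta:=\sigma/(4\sqrt nM)\le1$, so
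$$-\frac{\sigma^2}{8\sqrt n}\le\Psi(\hat u-\theta v)-\Psi(\hat u)\le-\theta\langle\nabla\Psi(\hat u),v\rangle+2\sqrt n\,\theta^2M^2 .$$
Rearranging gives $\langle\nabla\Psi(\hat u),v\rangle\le\sigma M$.

**Query error.** We have
$$\Big|\sum_{i\in I}(Y_i-h_i^*)\frac{v_i}{r_i}\Big|=\Big|\sum_{i\in I}\big(Y_i-(\Pi h_I^*)_i\big)\frac{v_i}{r_i}\Big|\le\sigma\|v\|_1\le2\sigma M,$$
where the first step holds because $(v_i/r_i)_i$ is in the range of $\Pi$, and the second uses $\|\Pi e_i\|_2=\sqrt{\Pi_{ii}}\le r_i$.

Define $t_i:=(\tilde f_i(\hat u_i)-h_i^*)v_i/r_i$. Adding the last two bounds gives $\sum_{i\in I}t_i\le3\sigma M$.

**Near and far neurons.** Call $i$ *near* if $|v_i|<\beta_i$, and *far* otherwise. Lemma 15 gives $\sum_i\beta_i\le M/8$.

If $i$ is near, monotonicity gives $(f_i(\hat u_i)-h_i^*)v_i\ge0$. Part 1 of Lemma 17 then yields $t_i\ge-\kappa_i\beta_i/(2r_i)=-12\sigma\beta_i$.

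If $v_i\ge\beta_i$, then $h_i^*\le f_i(\hat u_i-\beta_i)$. If $v_i\le-\beta_i$, then $h_i^*\ge f_i(\hat u_i+\beta_i)$. By Part 2 of Lemma 17, every far $i$ therefore satisfies
$$t_i=|\tilde f_i(\hat u_i)-h_i^*|\cdot|v_i|/r_i\ge0,$$
and $t_i\ge12\sigma|v_i|$ if it is also steep. Moreover,
$$\sum_{i\text{ far}}t_i\le3\sigma M+12\sigma\sum_i\beta_i\le4.5\,\sigma M.\tag{2}$$

**Proof of Part 1.** By (2), steep far neurons contribute at most $3M/8$. Near neurons contribute at most $M/8$.

**Proof of Part 2.** If $i$ is flat and near, both $\tilde f_i(\hat u_i)$ and $h_i^*$ lie in $[f_i(\hat u_i-\beta_i),f_i(\hat u_i+\beta_i)]$. This interval is shorter than $\kappa_i$, so these neurons contribute at most $24\sigma\Lambda$.

If $i$ is far, its error is at most $t_ir_i/\beta_i=8\Lambda t_i/M$. By (2), these errors sum to at most $36\sigma\Lambda$. ∎

## C Convergence

### C.1 One Phase

**Lemma 19.** *A phase has at most $T$ rounds. If all its batches have accuracy $\sigma$, it ends with $\|\hat h-h^*\|_2\le\rho/2$.*

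*Proof.* Put $a:=nR/\epsilon$, which is at least $40$ for $\epsilon<0.1$. Then
$$2^T/\sqrt T\ge2^{3T/4}\ge a^3\ge30nR^2/\epsilon .$$
Since $\rho>\epsilon$ and $\Lambda\le\sqrt3n$, this gives $\sqrt nR^22^{-T}\le\sigma$. Hence there are at most $T$ rounds.

Initially $\|u^*\|_1\le\sqrt nR^2=M$, and Part 1 of Lemma 18 preserves $\|\bar u-u^*_I\|_1\le M$. The neurons left at the end therefore have total error at most $\sigma$, as each $f_i$ is $1$-Lipschitz. With Part 2 of Lemma 18, we get $\|\hat h-h^*\|_1\le61T\sigma\Lambda$.

Each interval $[Z_i-\sigma,Z_i+\sigma]$ contains $h_i^*$. Projecting onto it does not increase the error, and makes it at most $2\sigma$. Thus
$$\|\hat h-h^*\|_2^2\le\|\hat h-h^*\|_1\|\hat h-h^*\|_\infty\le122\,T\Lambda\sigma^2\le\rho^2/4.\qquad∎$$

### C.2 Main Result

**Theorem 20.** *Suppose that*

- *Assumptions 3–5 hold;*
- *$\epsilon,\delta\in(0,0.1)$, and $\ell:=\log(nR/(\epsilon\delta))$;*
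- *$m\ge C(1+\eta^2/\epsilon^2)\sqrt{nd}\,\ell^4$.*

*Then Parts 1–3 hold with probability at least $1-\delta$, in time polynomial in the input size and $\ell$.*

- *Part 1. Algorithm 1 returns $g$ with $\|g-h^*\|_2\le\epsilon$.*
- *Part 2. If $\eta=0$, one can find $\hat x$ with $\|\hat x\|_2\le R$ and $\|f(A_1\hat x)-h^*\|_2\le\epsilon$. For $f=\phi$, it satisfies $L(\hat x)\le\frac12\|A_2\|^2\epsilon^2$.*
- *Part 3. Suppose $\eta=0$, $f=\phi$, $A_2$ is Gaussian, and every nonzero entry of $h^*$ exceeds $2\epsilon$. Then $h^*$ is recovered exactly.*
- *Part 4. For noiseless Gaussian samples, Part 1 can instead be achieved with $O(n\ell^2)$ queries to $\mathrm{VSTAT}(C\sqrt{nd}\,\ell^3)$.*

*Proof.* **Proof of Part 1.** The coordinates of $s$ are independent and centered, with variance $1$ and fourth moment at most $9$. Hence $\mathbb E\langle s,v\rangle^4\le9\|v\|_2^4$. If $\|g-h^*\|_2\le\rho$ and $\|v\|_2=1$, Cauchy–Schwarz gives
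$$\mathbb E\big[\langle s,v\rangle^2(y-\langle s,g\rangle)^2\big]\le9\rho^2+\eta^2 .$$

There are at most $T$ phases, and so at most $T(T+1)$ batches. Give each batch its own block of
$$O\big((1+\eta^2/\epsilon^2)\,T\Lambda\log(nT/\delta)\big)$$
samples. Since $T=O(\ell)$, the assumed $m$ provides enough blocks.

The queries of a batch and the current $g$ depend only on earlier blocks. By (1) and Fact 12, as long as $\|g-h^*\|_2\le\rho$, each query fails with conditional probability at most $\delta/(nT(T+1))$. This invariant holds initially, and Lemma 19 preserves it until a query fails. A union bound proves correctness.

Within $V_I$, the domain of $\Psi$ lies between Euclidean balls of radii $M/\sqrt n$ and $M$. The function $\Psi$ varies by $\mathrm{poly}(nR)$ on it. Fact 13 gives the running time.

**Proof of Part 2.** Run Part 1 with $\epsilon':=\epsilon/(3\sqrt n)$, and consider
$$X:=\{x:\|x\|_2\le R,\ \|f(A_1x)-g\|_\infty\le2\epsilon'\}.$$
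By monotonicity, each coordinate constraint confines $(A_1x)_i$ to an interval. So $X$ is convex and has a separation oracle. It contains every point of the $R$-ball within $\epsilon'/R$ of $x^*$, and hence a ball of radius $\epsilon'/(2R)$.

Fact 13 finds $\hat x\in X$, whose error is at most $3\epsilon'\sqrt n=\epsilon$. The loss bound follows because softmax is $1$-Lipschitz.

**Proof of Part 3.** The set $\Omega:=\{i:g_i>\epsilon\}$ is the support of $h^*$. Thus $h^*$ lies in the column space of $\mathrm{diag}(\mathbf 1_\Omega)A_1$. This space has dimension at most $d$ and does not depend on $A_2$. Almost surely, $h^*$ is its only element satisfying all the equations $\langle s_j,h\rangle=y_j$.

**Proof of Part 4.** Let $\alpha:=\sigma/\rho$. For a unit vector $v$, the variable $\langle s,v\rangle(y-\langle s,g\rangle)/\rho$ is a product of two centered Gaussians of variance at most one. Clipping it to $[-\Theta,\Theta]$, with $\Theta=O(\log(1/\alpha))$, changes its mean by at most $\alpha/2$.

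After rescaling to $[0,1]$, one call to $\mathrm{VSTAT}(16\Theta^2/\alpha^2)$ estimates the clipped mean to within $\alpha/2$. Finally, $\Theta^2/\alpha^2=O(\sqrt{nd}\,\ell^3)$. ∎

## D The Hard Instance

In Sections D and E, $n$ exceeds a large absolute constant, $\lambda\ge\log n$ is an integer, and $\lambda^{31}\le d\le n$. Set
$$N:=n-3,\quad k:=\lfloor d/\lambda^{20}\rfloor,\quad p:=\sqrt{k/N},\quad\tau:=\sqrt{\log(N/k)},\quad S:=Np,\quad K:=\lambda^3 .$$
These parameters satisfy
$$p=e^{-\tau^2/2}\le2\lambda^{-10},\qquad1\le\tau^2\le\lambda,\qquad S\ge k\ge\lambda^{10},\qquad S\ge\frac{\sqrt{nd}}{2\lambda^{10}} .$$

### D.1 The First Layer

For $A\in\mathbb R^{N\times k}$, let $g(z):=\phi(Az-\tau\mathbf 1_{[N]})$, and let $\Omega(z)$ be its support. Call $z$ *good* if
$$\|z\|_2\le2\sqrt k,\qquad|\Omega(z)|\le4S,\qquad\|g(z)\|_2>\sqrt S/\lambda,\qquad\|g(z)\|_\infty\le\lambda^2 .$$

**Lemma 21.** *There is a matrix $A$ with the following properties, where $z,z'\sim\mathcal N(0,\mathbf I_k)$ are independent.*

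- *Part 1. $\|A^\top v\|_2\le4\sqrt\lambda\,(\|v\|_2+\|v\|_1/\sqrt k)$ for all $v$. In particular, $\|A\|\le\sqrt n$.*
- *Part 2. $z$ is good with probability at least $1-e^{-K}$.*
- *Part 3. $|\Omega(z)\cap\Omega(z')|\le16k$ with probability at least $1-e^{-K}$.*

*Proof.* Draw $A$ with i.i.d. $\mathcal N(0,1/k)$ entries, and call its rows $a_i$.

**Proof of Part 1.** Apply Part 1 of Fact 14 with $t=2\sqrt{k\lambda}$, and take a union bound. With probability $1-e^{-k\lambda}$, every submatrix of $k$ rows has norm at most $4\sqrt\lambda$. Now split $v$ into blocks of $k$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt k$.

**Proof of Parts 2 and 3.** Except with probability $e^{-ck/\lambda^2}$, both $\|z\|_2^2/k$ and $\|z'\|_2^2/k$ lie in $[1-1/\lambda,1+1/\lambda]$, and $|\langle z,z'\rangle|\le k/\lambda$. Condition on such $z,z'$. Gaussian tail bounds and $\tau^2\le\lambda$ give
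$$\begin{aligned}
\Pr[\langle a_i,z\rangle>\tau]&\le e^{-\tau^2/(2+2/\lambda)}\le2p,\\
\Pr[\langle a_i,z+z'\rangle>2\tau]&\le e^{-\tau^2/(1+2/\lambda)}\le8p^2,\\
\Pr[\langle a_i,z\rangle>\tau+1/\tau]&\ge cp/\tau .
\end{aligned}$$
The rows are independent and $Np^2=k$. By Chernoff bounds, except with probability $e^{-ck/\lambda}$,
$$|\Omega(z)|\le4S,\qquad|\Omega(z)\cap\Omega(z')|\le16k,\qquad\|g(z)\|_2^2\ge\frac{cS}{2\tau^3}>\frac S{\lambda^2}.$$
Also $\|g(z)\|_\infty\le\lambda^2$ except with probability $Ne^{-\lambda^4/4}$.

The total failure probability over $(A,z,z')$ is at most $e^{-c\lambda^4}$. By Markov's inequality, most $A$ satisfy Parts 2 and 3, so some $A$ satisfies all three parts. ∎

**Definition 22** (Hard instance). Fix $A$ from Lemma 21, and put
$$\bar g(z):=\frac{g(z)}{\max\{\|g(z)\|_2,\ \sqrt S/\lambda\}} .$$
Let $A_1$ be block diagonal with blocks $[A,\,-\tau\mathbf 1_{[N]}]$ and $\mathbf I_3$, padded with zero columns. Draw $z\sim\mathcal N(0,\mathbf I_k)$ conditioned on being good. Independently, draw $\zeta$ uniformly from $[0,1/n]^3$. Set
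$$x^*:=\Big(\frac{\sqrt{1-\|\zeta\|_2^2}}{\|g(z)\|_2}(z,1),\ \zeta,\ 0\Big),\qquad h:=\phi(A_1x^*)=\Big(\sqrt{1-\|\zeta\|_2^2}\;\bar g(z),\ \zeta\Big).$$

Then $\|A_1\|\le n$, $\|x^*\|_2\le n$ and $\|h\|_2=1$. The three extra neurons let us treat noiseless samples. For good $z$,
$$\|\bar g(z)\|_1\le2\sqrt S,\qquad\|\bar g(z)\|_\infty\le\lambda^3/\sqrt S.\tag{3}$$

### D.2 Overlaps and Active Sets

**Lemma 23.** *Let $h,h'$ be independent draws from Definition 22. Put $\varrho:=\langle h,h'\rangle\in[0,1]$ and $\varrho_0:=33\lambda^{-4}$.*

- *Part 1. $\Pr[\varrho>\varrho_0]\le2e^{-K}$.*
- *Part 2. $\sum_{t\ge j}\mathbb E\varrho^t\le2\varrho_0^j+e^{-K/2}$ for every $j\ge1$.*
- *Part 3. If $\|\omega\|_2\le1$ and $z\sim\mathcal N(0,\mathbf I_k)$, then $\Pr\big[\sum_{i\in\Omega(z)}\omega_i>8\sqrt k\big]\le e^{-K/3}$.*

*Proof.* **Proof of Part 1.** Let $\mathcal B$ be the event $|\Omega(z)\cap\Omega(z')|>16k$. After conditioning on goodness, it has probability at most $2e^{-K}$. Outside $\mathcal B$, (3) gives
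$$\varrho\le16k\lambda^6/S+3/n^2=16\lambda^6p+3/n^2\le\varrho_0 .$$

**Proof of Part 2.** The sum equals $\mathbb E[\varrho^j/(1-\varrho)]$. The complement of $\mathcal B$ contributes at most $2\varrho_0^j$.

On $\mathcal B$, we use $1-\varrho=\|h-h'\|_2^2/2\ge\|\zeta-\zeta'\|_2^2/2$. In three dimensions, $\mathbb E\|\zeta-\zeta'\|_2^{-2}\le Cn^2$. Since $(\zeta,\zeta')$ is independent of $\mathcal B$, this event contributes $O(n^2e^{-K})\le e^{-K/2}$.

**Proof of Part 3.** Let $E$ be the set of $z$ in question, and let $\pi$ be its probability. Then
$$64k\pi^2\le\big\|\mathbb E[\mathbf 1[z\in E]\,\mathbf 1_{\Omega(z)}]\big\|_2^2=\mathbb E\big[\mathbf 1[z,z'\in E]\,|\Omega(z)\cap\Omega(z')|\big]\le16k\pi^2+Ne^{-K},$$
where the first step is Cauchy–Schwarz against $\omega$, the second introduces an independent copy $z'$, and the third uses Part 3 of Lemma 21. Hence $\pi\le\sqrt Ne^{-K/2}\le e^{-K/3}$. ∎

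## E The Lower Bound

Let $Q$ be the standard Gaussian law of $(s,y)\in\mathbb R^{n+1}$, with $L^2$ norm $\|\cdot\|_Q$. Let $\bar P:=\mathbb E_hP_h$. We write $Pq$ for the mean of $q$ under a law $P$.

### E.1 Hermite Expansion

For a unit vector $h$, put $\chi_{h,t}(s,y):=H_t(\langle s,h\rangle)H_t(y)$. By Part 4 of Fact 14,
$$\langle\chi_{h,t},\chi_{h',t'}\rangle_Q=\langle h,h'\rangle^t\,\mathbf 1[t=t'].\tag{4}$$

**Lemma 24.** *The following hold.*

- *Part 1. The law $\bar P$ has $Q$-density $\sum_{t\ge0}D_t$, where the functions $D_t:=\mathbb E_h\chi_{h,t}$ are orthogonal and $\|D_t\|_Q^2=\mathbb E\varrho^t$.*
- *Part 2. Let $q$ be bounded, with $\|q\|_Q\le1$. There are symmetric tensors $B_t$ with $\sum_t\|B_t\|_F^2\le1$ such that $G(v):=\sum_{t\le K}\langle B_t,v^{\otimes t}\rangle$ satisfies $\mathbb E_h|P_hq-G(h)|\le e^{-K/5}$.*

*Proof.* Let $\psi$ be a measurable function of $h$ with $|\psi|\le1$, and put $D_t^\psi:=\mathbb E[\psi(h)\chi_{h,t}]$. By (4), these functions are orthogonal, and
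$$\|D_t^\psi\|_Q^2=\mathbb E[\psi(h)\psi(h')\varrho^t]\le\mathbb E\varrho^t .$$
The right side is summable by Lemma 23.

For $\theta\in(0,1)$, let $P_{h,\theta}$ be the law of $(s,\theta\langle s,h\rangle+\sqrt{1-\theta^2}\,\gamma)$, where $\gamma$ is an independent standard Gaussian. By Part 4 of Fact 14, the signed measure $\mathbb E[\psi(h)P_{h,\theta}]$ has density $\sum_t\theta^tD_t^\psi$.

As $\theta\uparrow1$, these densities converge in $L^2(Q)$, and the measures converge weakly to $\mathbb E[\psi(h)P_h]$. That measure therefore has density $\sum_tD_t^\psi$. Taking $\psi=1$ proves Part 1.

By (4), the maps $h^{\otimes t}\mapsto\chi_{h,t}$ extend to linear isometries on symmetric tensors, with orthogonal ranges. Hence $\langle q,\chi_{h,t}\rangle_Q=\langle B_t,h^{\otimes t}\rangle$ for tensors with $\sum_t\|B_t\|_F^2\le1$. Taking $\psi(h):=\mathrm{sign}(P_hq-G(h))$ gives
$$\mathbb E_h|P_hq-G(h)|=\Big\langle q,\sum_{t>K}D_t^\psi\Big\rangle_Q\le\big(2\varrho_0^{K+1}+e^{-K/2}\big)^{1/2}\le e^{-K/5}.\qquad∎$$

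### E.2 Concentration of Every Query

Let $\Delta:=\lambda^{10}/\sqrt S$. Note that $\Delta\ge1/n\ge e^{-\lambda}$.

**Lemma 25.** *If $q$ is bounded and $\|q\|_Q\le1$, there is a number $\mu$ with $\Pr_h[|P_hq-\mu|>\Delta]\le e^{-3\lambda}$.*

*Proof.* Take $G$ from Lemma 24, and set
$$\omega_i:=\Big(\sum_{t=1}^K\|B_t(e_i,\cdot)\|_F^2\Big)^{1/2}.$$
Then $\|\omega\|_2\le1$. Everywhere on the unit ball,
$$|\partial_iG|\le\sum_{t=1}^Kt\,\|B_t(e_i,\cdot)\|_F\le K^{3/2}\omega_i.\tag{5}$$
The vector $\omega$ does not depend on the point, so Part 3 of Lemma 23 applies to it.

Let $F(z):=G(\bar g(z),0)$ for an unconditioned Gaussian $z$. The vector $\bar g(z)$ is the projection of $\lambda g(z)/\sqrt S$ onto the unit ball. Hence $F$ is Lipschitz, with constant at most $K^{3/2}\lambda\sqrt{n/S}\le n$.

**The gradient at a typical point.** Except with probability $2e^{-K/3}$, the point $z$ is good and $\sum_{i\in\Omega(z)}\omega_i\le8\sqrt k$. Let $v_0$ be the gradient of $G$ at $(\bar g(z),0)$, restricted to $\Omega(z)$. At almost every such $z$, the chain rule gives
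$$\nabla F(z)=\frac{A^\top v}{\|g(z)\|_2},\qquad v:=v_0-\bar g(z)\langle\bar g(z),v_0\rangle .$$
By (5), $\|v\|_2\le\|v_0\|_2\le K^{3/2}$ and $\|v_0\|_1\le8K^{3/2}\sqrt k$. By (3),
$$\|v\|_1\le(1+\|\bar g(z)\|_1\|\bar g(z)\|_\infty)\|v_0\|_1\le8(1+2\lambda^3)K^{3/2}\sqrt k .$$
Part 1 of Lemma 21 now gives $\|A^\top v\|_2=O(\lambda^8)$. Therefore $\|\nabla F(z)\|_2=O(\lambda^9/\sqrt S)$.

**Moments.** With $r:=4\lambda$, Part 2 of Fact 14 yields
$$\|F-\mathbb EF\|_{L^r}\le C\sqrt r\,\Big(O(\lambda^9/\sqrt S)+2ne^{-\lambda^2/12}\Big)=O(\Delta/\sqrt\lambda).$$
By Markov's inequality, $\Pr[|F-\mathbb EF|>\Delta/2]\le e^{-4\lambda}$. Conditioning on goodness at most doubles this probability.

**Returning to $P_hq$.** Since $\|h-(\bar g(z),0)\|_2\le4/n$, (5) gives $|G(h)-F(z)|\le\Delta/4$. By Lemma 24, $|P_hq-G(h)|\le\Delta/4$ except with probability $4e^{-K/5}/\Delta\le e^{-4\lambda}$. The claim follows with $\mu:=\mathbb EF$. ∎

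### E.3 Comparing the Two Measures

**Lemma 26.** *Every query $q$ satisfies $Qq\le2\bar Pq+e^{-2\lambda}$.*

*Proof.* It suffices to show that the density $1+\sum_{t\ge1}D_t$ is at least $1/2$ outside a set of $Q$-measure $e^{-2\lambda}$.

For $1\le t\le\lambda$, we have $e^{-K/2}\le\varrho_0^t$, so Lemma 23 gives $\|D_t\|_Q\le2\varrho_0^{t/2}$. Since $D_t$ has degree at most $2t$, Part 3 of Fact 14 gives
$$\Big\|\sum_{t=1}^\lambda D_t\Big\|_{L^{3\lambda}}\le2\sum_{t\ge1}(3\lambda\sqrt{\varrho_0})^t=O(1/\lambda).$$
This sum thus exceeds $1/4$ in absolute value with probability at most $e^{-3\lambda}$.

By Lemma 23, the remaining terms have total squared $L^2$ norm at most $e^{-4\lambda}$. Their sum exceeds $1/4$ in absolute value with probability at most $16e^{-4\lambda}$. ∎

### E.4 Main Result

**Theorem 27.** *Suppose that*

- *$n$ is sufficiently large, $\lambda\ge\log n$ is an integer, and $\lambda^{31}\le d\le n$;*
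- *$A_1$ and $x^*$ are as in Definition 22, so that $R=n$ and $\|h^*\|_2=1$;*
- *$m\le\sqrt{nd}/\lambda^{31}$.*

*Then there is a $\mathrm{VSTAT}(m)$ oracle with the following property. Every randomized algorithm making at most $e^\lambda$ queries outputs $\hat h$ with $\|\hat h-h^*\|_2\le1/2$ with probability at most $e^{-\lambda}$.*

*Proof.* We first show that $\bar Pq$ is almost always a legal answer to a fixed query $q$.

Let $a:=\|q\|_Q$. If $a=0$, then $\bar Pq=0$ by Lemma 24, so $P_hq=0$ almost surely. Otherwise, apply Lemma 25 to $q/a$. It gives $\mu$, which we may take in $[0,1]$, such that $|P_hq-\mu|\le\Delta a$ except with probability $e^{-3\lambda}$.

Averaging over $h$ gives $|\bar Pq-\mu|\le\Delta a+e^{-3\lambda}$. So, except with probability $e^{-3\lambda}$,
$$|P_hq-\bar Pq|\le2\Delta a+\Delta^2 .$$
On this event,
$$a^2\le Qq\le2P_hq+4\Delta a+3\Delta^2\le2P_hq+a^2/2+11\Delta^2,$$
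where the first step uses $0\le q\le1$, the second uses Lemma 26, and the third is the AM–GM inequality. Hence $a\le2\sqrt{P_hq}+5\Delta$, and
$$|P_hq-\bar Pq|\le4\Delta\sqrt{P_hq}+11\Delta^2 .$$

Apply the same argument to $1-q$, and use $\min\{t,1-t\}\le2t(1-t)$. Except with probability $2e^{-3\lambda}$,
$$|P_hq-\bar Pq|\le6\Delta\sqrt{P_hq\,(1-P_hq)}+11\Delta^2 .$$
Since $1/(144\Delta^2)\ge\sqrt{nd}/(288\lambda^{30})\ge m$, this is within the tolerance of $\mathrm{VSTAT}(m)$.

Let the oracle answer $\bar Pq$ whenever that is legal, and $P_hq$ otherwise. Fix the algorithm's randomness, and consider its run on the answers $\bar Pq$. The queries and the output $\hat h$ of this run do not depend on $h$. By a union bound, the true run agrees with it except with probability $2e^{-2\lambda}$.

Two unit vectors within $1/2$ of $\hat h$ have inner product at least $1/2$. Part 1 of Lemma 23 therefore gives
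$$\Pr_h[\|\hat h-h\|_2\le1/2]^2\le2e^{-K}.$$
The success probability is at most $2e^{-2\lambda}+\sqrt2\,e^{-K/2}\le e^{-\lambda}$. ∎

## F Sparse Second Layers

The following construction combines Clarkson's sampling idea [Cla95] with sparse recovery.

**Proposition 28.** *There is a distribution on matrices $A_2$ with $O(d\log^3n)$ rows such that, for every $A_1$, the following holds with probability at least $1-1/n$. For all $x^*\in\mathbb R^d$, the vector $h^*=\phi(A_1x^*)$ can be recovered exactly from $\mathrm{Softmax}(A_2h^*)$ by solving $O(\log n)$ linear programs.*

*Proof.* Let
$$J:=\lceil\log_2(2n^2)\rceil,\qquad t:=\lceil2d\log_2(6n+1)+\log_2(2nJ)\rceil .$$
By [CT06], there is a matrix $\Phi$ with $O(t\log n)$ rows such that $\ell_1$ minimization recovers every $t$-sparse $v$ from $\Phi v$.

Let $I_0:=[n]$, and form $I_{j+1}$ by keeping each element of $I_j$ independently with probability $1/2$. Let $A_2$ stack the matrices $\Phi\,\mathrm{diag}(\mathbf 1_{I_j})$ for $j<J$, together with a zero row. The zero row lets us read off all logits from the softmax.

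A *disagreement set* is the support of $\phi(A_1x)-\phi(A_1x')$ for some $x,x'$. It is determined by the signs of $3n$ linear forms in $2d$ variables, so there are at most $(6n+1)^{2d}$ such sets. One with more than $t$ elements in $I_j$ misses $I_{j+1}$ with probability below $2^{-t}$. Thus, with probability at least $1-1/n$, this never happens and $I_J=\emptyset$.

Now proceed from $j=J-1$ down to $0$. Knowing $h^*$ on $I_{j+1}$, solve a linear program for an $x$ such that $\phi(A_1x)$ agrees with $h^*$ there. The restriction of $h^*-\phi(A_1x)$ to $I_j$ is then $t$-sparse, and its image under $\Phi$ is known. Recovering it gives $h^*$ on $I_j$. ∎
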